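# No nonnegative conjugate gradient parameter attains the accelerated rate under exact, Armijo or Wolfe line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shrinkage and nonlinear conjugate gradient methods add a multiple $\beta_k$ of the previous search direction to a shrinkage or gradient direction. We show that no choice of $\beta_k\ge0$ gives this recurrence the accelerated rate under exact, Armijo, Wolfe or averaged nonmonotone line search. For every sufficiently large $\kappa$, we construct one smooth strongly convex function, of condition number at most $\kappa$, on which every such method needs more than $\kappa^{4/7}/(\ln\kappa)^{15}$ iterations to halve the error. Accelerated methods need $O(\sqrt\kappa)$. The bound holds for all admissible parameter sequences at once, even those chosen with full knowledge of the function. In the convex case it gives a worst-case error of order at least $N^{-7/4}$ after $N$ iterations, up to logarithms. Both bounds extend to $\ell_1$-regularized problems when $\beta_k$ and the shrinkage step-sizes have a prescribed upper bound. The hard function is not quadratic, and we do not claim that the exponents are sharp.

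**Keywords** $\ell_1$-Minimization · Shrinkage operator · Conjugate gradient method · Line search method · Nonmonotone technique · Lower complexity bound

**Mathematics Subject Classification** 65K05 · 90C25 · 90C60

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+\mu\|x\|_1, \tag{1}$$

where $f$ is smooth and convex and $\mu\ge0$. The shrinkage direction at $x_k$, with step-size $\tau_k>0$, is

$$d_k^s:=\mathcal S_{\mu\tau_k}(x_k-\tau_k\nabla f_k)-x_k ,$$

where $\mathcal S_a$ is componentwise soft thresholding at level $a$. Esmaeili, Shabani and Kimiaei [8] proposed to accelerate the shrinkage iteration by the recurrence

$$d_0:=d_0^s,\qquad d_k:=d_k^s+\beta_kd_{k-1},\qquad x_{k+1}:=x_k+\alpha_kd_k, \tag{2}$$

with $\beta_k\ge0$ and a line search for $\alpha_k$. For $\mu=0$ we have $d_k^s=-\tau_k\nabla f_k$, and (2) is the general form of a nonlinear conjugate gradient (CG) method.

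On a quadratic with condition number $\kappa$, CG halves the error in $O(\sqrt\kappa)$ iterations. Accelerated methods [3, 19] do so on every smooth strongly convex problem. The rates proved in [8] are not accelerated, and several classical formulas for $\beta_k$ are known to be slow on some nonquadratic functions. One may still hope that a better formula, restart test or scaling would make (2) optimal.

**Contribution** We rule this out for all nonnegative parameters, under the line searches listed in Sect. 3. A single function forces

$$N>\kappa^{4/7}/(\ln\kappa)^{15}$$

iterations before the error is halved (Theorems 1 and 2). The rate $O(1/N^2)$ is likewise impossible in the convex case (Theorem 3). Here $\kappa$ and $N$ are sufficiently large in terms of the line search constants. When $\mu>0$, we assume a prescribed upper bound on $\tau_k$ and $\beta_k$.

The function is fixed before the parameters are chosen. The bounds therefore cover adaptive, randomized and learned rules, as well as restarts with $\beta_k=0$. To our knowledge, these are the first lower bounds that separate this whole family from accelerated methods.

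The proof compares two regimes. If the method forgets old gradients quickly, a polynomial inequality shows that it is slow. If it remembers them for long, the function converts some of its momentum into rotation in many planes. Recurrence (2), suitably normalized, conserves angular momentum in those planes, and persistent rotation is incompatible with long accepted steps.

**Organization** Section 2 discusses earlier work. Section 3 extracts two inequalities from the line searches. Section 4 constructs the hard function, and Sect. 5 proves the lower bounds. Section 6 concludes.

**Preliminaries** We use three definitions.

**Definition 1** The class $\mathcal F(L,\kappa)$ consists of the $(L/\kappa)$-strongly convex functions with $L$-Lipschitz gradient.

**Definition 2** A *two-term sequence* is a sequence $x_0,\dots,x_N$ that satisfies (2) for some numbers $\tau_k>0$, $\beta_k\ge0$ and $\alpha_k\ge0$.

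**Definition 3** For a differentiable convex function $f$, put

$$D_f(u,v):=f(u)-f(v)-\langle\nabla f(v),u-v\rangle,\qquad \mathcal D_f(u,v):=\min\{D_f(u,v),D_f(v,u)\}.$$

**Notation** We write $f_k:=f(x_k)$, $F_k:=F(x_k)$ and $\nabla f_k:=\nabla f(x_k)$. A star marks a minimizer or a minimum value, $\|\cdot\|$ is the Euclidean norm, and $a_+:=\max\{a,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Related algorithms

The closest results are the following.

(i) Nemirovski and Yudin [18] showed that classical CG variants need not improve on steepest descent. Das Gupta et al. [7] obtained worst-case rates and bad examples for the Fletcher–Reeves and Polak–Ribière–Polyak methods. These results concern particular formulas. Ours covers all nonnegative ones, including those of [6, 9, 11]; see [14] for a survey.

(ii) Powell [22] showed that the Fletcher–Reeves method can keep taking tiny steps on an isotropic quadratic in two variables. The rotation used below is a form of this phenomenon. Our task is to create and maintain it for arbitrary parameters. The underlying symplectic structure of momentum methods is also known [10].

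(iii) Goujaud, Taylor and Dieuleveut [12] proved that no constant tuning accelerates the heavy-ball method. Their result needs no line search assumption, but it does not cover varying parameters. Varying step-sizes alone can improve on steepest descent [1].

(iv) CG methods for composite problems appear in [5, 8, 15]. Lu and Chen [17] obtain finite termination when $f$ is quadratic.

(v) Optimal rates are available outside the form (2). Karimi and Vavasis [16] combine CG with accelerated gradient steps. The method of [21] alternates two one-dimensional minimizations and has the rate $O(1/N^2)$. Its steps satisfy rule (L1) below, so line search alone does not prevent acceleration.

## 3 Review of line searches

As in [8], let

$$\Delta_k:=\langle\nabla f_k,d_k\rangle+\mu(\|x_k+d_k\|_1-\|x_k\|_1).$$

Fix $\sigma\in(0,1)$, $\eta\in[0,1)$ and an integer $J\ge1$, and let $\eta_k\in[0,\eta]$. We call a two-term sequence *admissible* if it obeys one of the following rules throughout.

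**(L1)** The point $x_{k+1}$ minimizes $F$ on the segment $[x_k,x_{k+1}]$.

**(L2)** We have $\Delta_k\le0$ and $F_{k+1}\le R_k+\sigma\alpha_k\Delta_k$, where

$$R_k:=\eta_kV_k+(1-\eta_k)F_k,\qquad V_k:=\max_{0\le j\le\min\{k,J-1\}}F_{k-j}.$$

**(L3)** The same two inequalities hold with $R_0:=F_0$, $Q_0:=1$ and

$$Q_{k+1}:=\eta_kQ_k+1,\qquad R_{k+1}:=(\eta_kQ_kR_k+F_{k+1})/Q_{k+1}.$$

Rule (L1) includes exact line search. For $\eta=0$, rule (L2) is the Armijo condition, which is part of the Wolfe, strong Wolfe and Goldstein rules. For $\eta>0$ it includes the nonmonotone rule of [2] as used in Algorithm 1 of [8]. Rule (L3) is due to Zhang and Hager [23]. The pure maximum rule of [13] corresponds to $\eta=1$ and is not covered.

**Remark 1** The algorithm GSCG of [8] takes $\beta_k>0$ only if

$$\langle\nabla f_k,d_{k-1}\rangle+\mu\|d_{k-1}\|_1<0\qquad\text{and}\qquad\|d_k\|\le\|d_k^s\|.$$

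These tests are incompatible. Indeed, $d_k^s=-\tau_k(\nabla f_k+\mu\zeta)$ with $\|\zeta\|_\infty\le1$. The first test therefore gives $\langle d_k^s,d_{k-1}\rangle>0$, and hence $\|d_k\|>\|d_k^s\|$. Thus GSCG, as stated, never takes its CG branch. Theorem 2 shows that changing the tests cannot give it the accelerated rate on (1).

**Lemma 1** *Let $\mu=0$. There is a constant $\Gamma=\Gamma(\sigma,\eta,J)\ge1$ such that every admissible sequence satisfies $f_k\le f_0$ for all $k$, and*

$$\sum_{k<N}\mathcal D_f(x_k,x_{k+1})\le\Gamma(f_0-f^*).$$

*Proof* Under (L1), we have $\langle\nabla f_{k+1},x_k-x_{k+1}\rangle\ge0$. Hence $D_f(x_k,x_{k+1})\le f_k-f_{k+1}$, and we sum over $k$.

Under (L2) or (L3), put $\delta_k:=-\sigma\alpha_k\Delta_k\ge0$. Induction gives $f_k\le f_0$, so

$$\sum_{k<N}D_f(x_{k+1},x_k)=f_N-f_0+\frac1\sigma\sum_{k<N}\delta_k\le\frac1\sigma\sum_{k<N}\delta_k .$$

It remains to bound the last sum.

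For (L2), extend the sequence by steps of length zero. The numbers $V_k$ are nonincreasing, and $V_k-f_{k+1}\ge\delta_k$. For $j\ge1$, the rule gives

$$V_k-f_{k+j+1}\ge(1-\eta)(V_k-f_{k+j}).$$

Therefore $V_k-V_{k+J}\ge(1-\eta)^{J-1}\delta_k$, and $\sum_k\delta_k\le J(1-\eta)^{1-J}(f_0-f^*)$.

For (L3), we have $Q_k\le1/(1-\eta)$. Thus $f^*\le R_{k+1}\le R_k-(1-\eta)\delta_k$, which gives $\sum_k\delta_k\le(f_0-f^*)/(1-\eta)$. □

**Lemma 2** *The quantity $\mathcal D$ has the following properties.*

*(a) $\mathcal D_{f+g}\ge\mathcal D_f+\mathcal D_g$.*

*(b) If $z\in[u,v]$, then $\mathcal D_f(u,v)\ge\mathcal D_f(u,z)+\mathcal D_f(z,v)$.*

*(c) If $\psi=\frac12\operatorname{dist}(\cdot,S)^2$ for a nonempty closed convex set $S$, then*

$$\mathcal D_\psi(u,v)\ge\tfrac12\big(\operatorname{dist}(u,S)-\operatorname{dist}(v,S)\big)^2 .$$

*Proof* Part (a) follows from the additivity of $D_f$ in $f$. For (b), monotonicity of the gradient gives

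$$D_f(u,v)-D_f(u,z)-D_f(z,v)=\langle\nabla f(z)-\nabla f(v),u-z\rangle\ge0,$$

and the same holds with $u$ and $v$ exchanged.

In (c), $\psi$ is convex and its gradient is 1-Lipschitz. Hence $D_\psi(u,v)\ge\frac12\|\nabla\psi(u)-\nabla\psi(v)\|^2$ by [20, Theorem 2.1.5]. Finally, $\|\nabla\psi(u)\|=\operatorname{dist}(u,S)$. □

## 4 The hard function

The function is a sum of blocks with disjoint variables. We first fix the scales, then describe the blocks, and finally assemble them.

### 4.1 Scales

Let $\Lambda$ be a sufficiently large integer, and put

$$\nu:=2^\Lambda,\quad \ell:=\nu^4,\quad G:=2000\Lambda,\quad Y:=G\nu^6,\quad X:=G\nu^7,$$

$$\gamma:=\frac1{100X},\qquad \lambda:=\frac1{20G\nu^2},\qquad N_0:=\lfloor\nu^4\Lambda^{-14}\rfloor .$$

Divide $[0,X)$ into $\nu$ *windows* of length $Y$. Divide each window into $\nu^2$ equal *groups*, and each group into $G$ *cells* of length $\ell$. All these intervals are closed on the left and open on the right.

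### 4.2 Blocks

Let $\chi(w):=\gamma w^2/2-w$. Its minimum is $-50X$, attained at $w=100X$. For $h>0$, let

$$H_h(a):=\int_0^{a_+}\min\{u,h\}\,du .$$

There are four kinds of blocks.

(i) The *clock* is the function $\chi(w)$.

(ii) The *quadratic modes* are the functions $\theta_j(v-1)^2/2$ of one variable $v$, where

$$\theta_j:=\gamma+\frac{1-\gamma}2\Big(1+\cos\frac{j\pi}{N_0}\Big),\qquad j=0,\dots,N_0 .$$

(iii) Each cell $[b,b+\ell)$ has a *probe* $\chi(s)+\frac12(s-b)_+^2$.

(iv) Each group has a family of *rotors*. Define

$$E_{b,h}(s,r,v):=\frac\gamma2s^2-2s+\chi(r)+\frac12(s-2b-2\ell)_+^2+H_h(s-r-v-b+3\ell).$$

A rotor is the following function of $s_1,r_1,s_2,r_2$ and $y=(y_1,y_2)$:

$$\sum_{i=1}^2E_{b_i,h_i}(s_i,r_i,y_i)+\frac\lambda2\|y\|^2+\frac12(\|y\|-\ell)_+^2 . \tag{3}$$

The group has one rotor for every choice of left endpoints $b_1,b_2$ of its cells and of powers of two $h_1,h_2\in[1/\ell,\ell]$.

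The term $E_{b,h}$ produces a short pulse. At first $s$ moves twice as fast as $r$, so the argument of $H_h$ rises and $v$ receives a push. Then $s$ meets a wall while $r$ continues, so the push ends. Two such pulses, at different times, set $y$ in rotation.

### 4.3 Assembly

Let $K$ be the total number of probes and rotors, and put $\varepsilon:=1/(500K)$. There are $\nu^3$ groups, so $K\le C\Lambda^4\nu^3$. Replace each probe or rotor $\psi$ by $z\mapsto\varepsilon\psi(z/\sqrt\varepsilon)$. Let $\Phi$ be the sum of these functions, the clock and the quadratic modes, each in its own variables.

**Lemma 3** *The function $\Phi$ has at most $\nu^4$ variables, belongs to $\mathcal F(5,500X)$, and satisfies $\Phi(0)-\Phi^*\le52X$.*

*Proof* The dimension is at most $N_0+2+6K\le\nu^4$. The rescaling preserves curvature bounds. Every block is $\gamma$-strongly convex, because $\lambda\ge\gamma$.

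In (3), the quadratic terms contribute at most 1 to the Lipschitz constant of the gradient. The three squared positive parts have disjoint variables and contribute at most 1. The two terms $H_{h_i}$ have disjoint variables and contribute at most 3. The other blocks have constant at most 2.

The initial error of the clock is $50X$, and that of all quadratic modes is at most $X$. Before rescaling, every probe and rotor vanishes at $0$ and is bounded below by $-500X$. Together they contribute at most $500X\varepsilon K=X$. □

## 5 Complexity analysis

Consider a two-term sequence with $\mu=0$. We use only the following assumptions, which hold for admissible sequences by Lemma 1.

(H1) $f_k-f^*\le\Gamma(f_0-f^*)$ for $0\le k\le N$.

(H2) $\sum_{k<N}\mathcal D_f(x_k,x_{k+1})\le\Gamma(f_0-f^*)$.

Until the end of Lemma 9, let $f=\Phi$, $x_0=0$ and $\Gamma\le10\Lambda$. Suppose, for a contradiction, that

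$$N\le N_0\qquad\text{and}\qquad f_N-f^*\le\tfrac12(f_0-f^*). \tag{4}$$

The iterates depend continuously on the parameters. After a small perturbation, we may therefore assume that all $\alpha_k$ and $\beta_k$ are positive and that

$$f_k-f^*\le C\Lambda X,\qquad\sum_{k<N}\mathcal D_f(x_k,x_{k+1})\le C\Lambda X,\qquad f_N-f^*\le27X. \tag{5}$$

**A path through the iterates** Put $B_0:=1$, $B_k:=\beta_1\cdots\beta_k$, $t_0:=0$ and $t_{k+1}:=t_k+\alpha_kB_k$. Let $M$ be the measure with mass $\tau_k/B_k$ at $t_k$, for $0\le k<N$. By (2),

$$\frac{d_k}{B_k}=-\sum_{j\le k}\frac{\tau_j}{B_j}\nabla f_j .$$

Hence the piecewise linear path with $x(t_k)=x_k$ satisfies

$$x'(t)=-\int_{[0,t)}\nabla f(x)\,dM. \tag{6}$$

Derivatives are always taken away from the nodes. We divide the variables of each probe and rotor by $\sqrt\varepsilon$. Every block then obeys (6) with its function from Sect. 4.2 and the same measure $M$.

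Write $m(t):=M([0,t))$. By the last inequality in (5), the clock ends at a value larger than $X$. Until it first reaches $X$, equation (6) shows that it increases strictly and that

$$0.99\,m(t)\le w'(t)\le m(t). \tag{7}$$

We identify each cell, group and window with the time interval in which the clock crosses it. Its *mass* is the $M$-measure of that interval.

Insert the endpoints of all cells as extra nodes, without adding mass. A *step* now means an interval between consecutive nodes. There are at most $N+G\nu^3\le2N_0$ steps. The first two bounds in (5) remain true, by convexity and Lemma 2(b).

**Costs** Let $[a]$ denote the increment of a quantity $a$ over a step. Define the *costs* of a probe and of a rotor, respectively, by

$$\frac12\sum_{\text{steps}}\big[(s-b)_+\big]^2,\qquad \frac12\sum_{\text{steps}}\Big(\big[(\|y\|-\ell)_+\big]^2+\lambda\big\|[y]\big\|^2\Big).$$

By Lemma 2(a), Lemma 2(c) and (5),

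$$\text{the sum of all costs is at most }C\Lambda X/\varepsilon\le C\Lambda^6\nu^{10}. \tag{8}$$

A rotor is at least $\frac12(\|y\|-\ell)_+^2-500X$, and its minimum is nonpositive. By (5), the errors of the rotors sum to at most $C\Lambda X/\varepsilon$. Since $\|y\|^2\le2\ell^2+2(\|y\|-\ell)_+^2$, any set of at most $\nu^2$ rotors satisfies

$$\sum\|y(t)\|^2\le C\Lambda^6\nu^{10}\qquad\text{for every }t. \tag{9}$$

The next lemma controls the response of a coordinate to a nonnegative force.

**Lemma 4** *Suppose that $e(u)=0$ and $e'(t)=\int_{[u,t)}(\varphi-\omega e)\,dM$ on $[u,v]$. Assume $\varphi\ge0$, $\omega\ge0$ and $\omega(v-u)M([u,v))\le0.01$. Put $I(t):=\int_{[u,t)}\varphi\,dM$. Then*

$$e\ge0\qquad\text{and}\qquad0.99\,I\le e'\le I .$$

*Proof* We use induction over the atoms of $M$. Suppose that the claim holds up to an atom $t_k$, and let $t$ lie between $t_k$ and the next atom. Then $0\le e\le(v-u)I(t)$ on $[u,t_k]$. Hence $0\le\omega\int_{[u,t)}e\,dM\le0.01\,I(t)$, which extends the claim. □

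Call a window $[u,v)$ *calm* if $m(v)\le1.01\,m(u)$. In a calm window, new gradients receive little weight compared with old ones. The following argument is in the spirit of inequalities for polynomials with restricted zeros [4].

**Lemma 5** *More than half of the windows are calm.*

*Proof* Let $p_\theta$ solve $p_\theta(0)=1$ and $p_\theta'(t)=-\theta\int_{[0,t)}p_\theta\,dM$. Then $P(\theta):=p_\theta(t_N)$ is a polynomial of degree at most $N_0$. The $j$th quadratic mode follows the path $1-p_{\theta_j}$. By (5), we have $\theta_jP(\theta_j)^2\le54X$, so $|P(\theta_j)|\le74X$.

A polynomial of degree at most $N_0$ that is bounded by 1 at the points $\cos(j\pi/N_0)$ is bounded by $|T_{N_0}|$ outside $[-1,1]$. Here $T_{N_0}$ is the Chebyshev polynomial. This classical fact follows from Lagrange interpolation, since the basis polynomials alternate in sign there. Also, $T_{N_0}(1+a)\le\exp(N_0\sqrt{2a})$ for $a\ge0$. With $\vartheta:=101/Y$, we obtain

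$$P(-\vartheta)\le74X\,T_{N_0}(1+4\vartheta)\le74X\exp(\nu\Lambda^{-14}). \tag{10}$$

The function $p:=p_{-\vartheta}$ is positive and nondecreasing. Suppose that $[u,v)$ is not calm and is followed by the window $[v,v')$. For $t\ge v$, we have $m(t)-m(u)\ge m(t)/101$. By (7),

$$p(v')\ge p(u)\Big(1+\vartheta\int_v^{v'}(m(t)-m(u))\,dt\Big)\ge p(u)\Big(1+\frac{\vartheta Y}{101}\Big)=2p(u).$$

If at least half of the windows were not calm, we could choose at least $\nu/5$ disjoint pairs of this kind. This would give $P(-\vartheta)\ge2^{\nu/5}$, which contradicts (10) for large $\Lambda$. □

By Lemma 5, (8) and Markov's inequality, there is a calm window with the following two properties:

- It contains at most $n_*:=8\nu^3\Lambda^{-14}$ steps.
- Its probes and rotors have total cost at most $C\Lambda^6\nu^9$.

Fix such a window $[u,v)$. Multiplying time by $m(u)$ and dividing $M$ by $m(u)$ preserves (6). We may thus assume that $m(u)=1$, so that

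$$M([u,v))\le0.01,\qquad0.99\le w'\le1.01\ \text{ on }[u,v). \tag{11}$$

In particular, Lemma 4 applies with $\omega=\gamma$ on the whole window. All cells and groups below belong to this window. Call a cell *light* if its mass is less than $1/(4\ell)$.

**Lemma 6** *If a light cell contains at most $n$ steps, its probe has cost at least $\ell^2/(8n)$.*

*Proof* Before the cell, $s=w$. The difference $e:=w-s$ satisfies Lemma 4 with $\omega=\gamma$ and $\varphi=(s-b)_+$. Thus $e\ge0$, and $\varphi\le\ell$ in the cell. It follows that $e'\le1/4$ there.

By (11), we have $e\le\ell/2$ at the end of the cell. Hence $(s-b)_+$ rises from $0$ to at least $\ell/2$ in at most $n$ steps. The Cauchy–Schwarz inequality gives the result. □

For a rotor, define the forces and the angular momentum by

$$\varphi_i:=H_{h_i}'(s_i-r_i-y_i-b_i+3\ell)\in[0,h_i],\qquad\Omega:=y_1y_2'-y_2y_1' .$$

The function $\Omega$ is constant on each step. The gradients of the last two terms of (3) are parallel to $y$, so they do not change $\Omega$ at a node. Therefore

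$$\Omega(t)=\int_{[0,t)}(y_1\varphi_2-y_2\varphi_1)\,dM. \tag{12}$$

**Lemma 7** *Suppose that a group has no light cell and has mass at most $0.1\nu^{-2}$. Then one of its rotors has the following properties.*

*(a) On the last step of the group, $\|y\|\le\ell$ and $\Omega\ge c\ell/\Lambda$.*

*(b) If $\varphi_1$ or $\varphi_2$ is nonzero at a time in the $j$th subsequent group of the window, then $\|y\|-\ell\ge j\ell$ at that time.*

*Proof* We proceed in four parts.

(i) *Choice of the rotor.* Number the cells of the group from $0$, and start at cell $500\Lambda$. Whenever a cell within distance 100 has more than twice the current mass, move to it. All masses lie in $[1/(4\ell),0.01]$, so there are at most $4\Lambda$ moves. Do the same from cell $1500\Lambda$.

We obtain two cells, with numbers in $[100\Lambda,900\Lambda]$ and $[1100\Lambda,1900\Lambda]$. Let $b_1,b_2$ be their left endpoints and $M_1,M_2$ their masses. Every cell within distance 100 of the $i$th one has mass at most $2M_i$.

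Put $\delta:=1/(5G)$, and choose powers of two $h_i$ with

$$\delta/400<h_iM_i\le\delta/200. \tag{13}$$

For large $\Lambda$, they lie in $[1/\ell,\ell]$. We take the rotor with these parameters. Before the group, it follows the path $s_i=2w$, $r_i=w$, $y=0$.

(ii) *The pulses end.* Fix $i$ and put

$$\xi:=\frac{w-b_i}\ell,\qquad e:=2w-s_i,\qquad\tilde e:=r_i-w .$$

The argument of $H_{h_i}$ is $q-y_i$, where $q:=(\xi+3)\ell-e-\tilde e$. Define

$$I_i(t):=\int_{[0,t)}\varphi_i\,dM,\qquad U(t):=I_i(t)+\int_{[0,t)}(s_i-2b_i-2\ell)_+\,dM .$$

By Lemma 4, throughout the window,

$$e,\tilde e\ge0,\qquad0.99\,U\le e'\le U,\qquad\tilde e'\le I_i . \tag{14}$$

For now, consider only times in the group before $\|y\|$ first reaches $\ell$. The last term of (3) is then inactive. Moreover, $\lambda\cdot(G\ell/0.99)\cdot0.1\nu^{-2}\le0.01$. Lemma 4 with $\omega=\lambda$ gives

$$y_i\ge0,\qquad0.99\,I_i\le y_i'\le I_i . \tag{15}$$

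In particular, $\varphi_i$, $U$, $e$ and $\tilde e$ vanish while $\xi\le-3$.

We claim that $U\ge1.5$ when $\xi=28$. Otherwise, (11) and (14) give $s_i'\ge0.48\,w'$ for $-3<\xi<28$. On the cell $27\le\xi<28$, this yields

$$s_i-2b_i-2\ell\ge(-8+0.48\cdot30)\ell=6.4\,\ell .$$

That cell is not light, so $U\ge1.6$ at its end. This contradiction proves the claim.

Consequently $e'\ge1.47\,w'$ for $\xi>28$, and

$$q\le-0.47(\xi-94)\ell\qquad\text{for }\xi\ge28. \tag{16}$$

By (15), the force $\varphi_i$ can be nonzero only for $-3<\xi<94$. These 97 cells have mass at most $200M_i$, so $I_i\le\delta$ by (13). Hence

$$0\le y_i\le\delta G\ell/0.99\le\ell/4 .$$

This holds for both $i$, so $\|y\|$ cannot reach $\ell$ in the group. The preceding conclusions therefore hold on the whole group. Inequality (16) persists to the end of the window, because (14) holds there and $U$ is nondecreasing.

(iii) *The pulses create rotation.* For $\xi<1$, we have $s_i\le2w<2b_i+2\ell$, so $U=I_i\le\delta$. Thus $e,\tilde e\le4\delta\ell/0.99\le\ell/4$. On the cell $0\le\xi<1$, it follows that $q-y_i\ge2\ell\ge h_i$, and so $\varphi_i=h_i$. By (13), each pulse has $I_i>\delta/400$ at its end.

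At least $100\Lambda$ cells separate the two pulses. During the first, $y_2=0$. During the second, $\varphi_1=0$, and (15) gives

$$y_1\ge0.99\cdot\frac\delta{400}\cdot\frac{100\Lambda\ell}{1.01}\ge c\ell .$$

Now (12) yields $\Omega\ge c\ell\delta$ after the second pulse. This proves (a).

(iv) *Later contact.* In the $j$th subsequent group, $\xi\ge100j\Lambda$. By (16), we have $q\le-2j\ell$ there. If $\varphi_i>0$, then $y_i<q$, so $\|y\|-\ell\ge j\ell$. This proves (b). □

**Lemma 8** *At least $\nu^2/5$ groups each have a rotor with $\Omega\ge c\ell/\Lambda$ throughout the second half of the window.*

*Proof* We discard three sets of groups.

First, discard the groups of mass larger than $0.1\nu^{-2}$. By (11), there are at most $\nu^2/10$.

Second, discard group $g$ if, for some $j\ge1$, the groups $g,\dots,g+j-1$ lie in the window and contain more than $10jn_*/\nu^2$ steps. Take the first such $g$ with its run of $j$ groups, then the first such group beyond that run, and so on. These runs are disjoint and cover all the groups in question. The window has at most $n_*$ steps, so the runs contain at most $\nu^2/10$ groups.

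Third, discard the groups whose probes and rotors have total cost at least

$$\frac{\ell^2\nu^2}{80n_*}=\frac{\nu^7\Lambda^{14}}{640}. \tag{17}$$

By the choice of the window, there are at most $C\Lambda^{-8}\nu^2\le\nu^2/10$ of these.

At least $\nu^2/5$ groups remain in the first half of the window. Let $g$ be one of them. It has no light cell, since otherwise Lemma 6 would give a probe of cost at least (17). Take the rotor provided by Lemma 7.

Suppose that one of its forces is nonzero at a node in group $g+j$, with $j\ge1$. Then $(\|y\|-\ell)_+$ has risen from $0$ to at least $j\ell$ in at most $10(j+1)n_*/\nu^2$ steps. The cost of the rotor is therefore at least

$$\frac{j^2\ell^2\nu^2}{20(j+1)n_*}\ge\frac{\ell^2\nu^2}{40n_*},$$

which exceeds (17). Hence both forces vanish at all later nodes of the window. By (12), $\Omega$ stays constant. □

**Lemma 9** *Assumption (4) is impossible.*

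*Proof* Take one rotor from each group supplied by Lemma 8. Consider a step in the second half of the window, of duration $[t]$. With $y$ evaluated at the start of the step, each rotor satisfies

$$\Omega\,[t]=y_1[y_2]-y_2[y_1]\le\|y\|\,\big\|[y]\big\| .$$

Sum over these rotors. The Cauchy–Schwarz inequality and (9) give

$$\sum_{\text{rotors}}\big\|[y]\big\|^2\ge\frac{c(\nu^2\ell/\Lambda)^2}{\Lambda^6\nu^{10}}\,[t]^2=c\,\nu^2\Lambda^{-8}[t]^2 .$$

The second half of the window lasts at least $Y/2.02$ and has at most $n_*$ steps. Thus

$$\sum_{\text{steps}}[t]^2\ge cY^2/n_*\ge c\Lambda^{16}\nu^9 .$$

The total cost of these rotors is therefore at least

$$c\lambda\cdot\nu^2\Lambda^{-8}\cdot\Lambda^{16}\nu^9\ge c\Lambda^7\nu^9 .$$

The window was chosen to have cost at most $C\Lambda^6\nu^9$. This is a contradiction for large $\Lambda$. □

### 5.1 Lower bound for the strongly convex case

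**Theorem 1** *There is an absolute constant $\kappa_0$ with the following property. For every $L>0$ and $\kappa\ge\kappa_0$, there is a function $f\in\mathcal F(L,\kappa)$ of at most $\kappa^{4/7}$ variables such that*

$$f_N-f^*>\tfrac12(f_0-f^*)$$

*for every $N\le\kappa^{4/7}/(\ln\kappa)^{15}$ and every two-term sequence with $\mu=0$ and $x_0=0$ that satisfies (H1) and (H2) with $\Gamma\le\ln\kappa$.*

*Proof* Take the largest integer $\Lambda$ with $500X\le\kappa$, and let $f:=(L/5)\Phi$. By Lemma 3, $f\in\mathcal F(L,\kappa)$. The factor $L/5$ can be absorbed into $\tau_k$ and does not affect (H1) or (H2).

By the choice of $\Lambda$, we have $\nu^7\le\kappa\le C\Lambda\nu^7$. Hence the dimension is at most $\kappa^{4/7}$. For large $\kappa$, we also have $\Lambda\le\ln\kappa\le10\Lambda$ and

$$\kappa^{4/7}/(\ln\kappa)^{15}\le C\nu^4\Lambda^{4/7-15}\le N_0 .$$

Lemma 9 now gives the result. □

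We next return to problem (1) and to the line searches of Sect. 3.

**Theorem 2** *Fix $\sigma$, $\eta$ and $J$, and let $\kappa$ be sufficiently large in terms of them. Let $L>0$, $\mu\ge0$ and $T\ge1$. There exist $f\in\mathcal F(L,\kappa)$ and $x_0$ such that every admissible sequence starting at $x_0$, with $\tau_k,\beta_k\le T$, satisfies*

$$F_N-F^*>\tfrac12(F_0-F^*)\qquad\text{whenever}\qquad N\le\frac{\kappa^{4/7}}{(\ln\kappa)^{15}} .$$

*If $\mu=0$, no upper bound on $\tau_k$ or $\beta_k$ is needed.*

*Proof* For $\mu=0$, combine Lemma 1 and Theorem 1.

Let $\mu>0$, and denote the function of Theorem 1 by $g$. On the compact set $\{z:g(z)\le g(0)\}$, let $A$ bound both $\|z\|$ and $\|\nabla g(z)\|$. Put $N_1:=\lceil\kappa^{4/7}\rceil$ and choose $a>A(1+N_1T^{N_1})$. With $\mathbf 1$ the vector of ones, define

$$x_0:=a\mathbf 1,\qquad f(x):=g(x-x_0)-\mu\langle\mathbf 1,x\rangle .$$

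Then $F(x)\ge g(x-x_0)$, with equality on the nonnegative orthant. In particular, $F^*=g^*$.

Each of (L1)–(L3) implies $F_k\le F_0$. Thus $z_k:=x_k-x_0$ lies in the compact set above. Both $x_k$ and $x_k-\tau_k\nabla g(z_k)$ then have positive components, which gives $d_k^s=-\tau_k\nabla g(z_k)$.

By induction, $\|d_k\|\le(k+1)T^{k+1}A$. Hence $x_k+d_k$ is also positive for $k<N_1$, and $\Delta_k=\langle\nabla g(z_k),d_k\rangle$. Therefore $(z_k)$ is an admissible sequence for $g$ with $\mu=0$, and the first case applies. □

### 5.2 Lower bound for the convex case

**Theorem 3** *Fix $\sigma$, $\eta$ and $J$, and let $N$ be sufficiently large in terms of them. Let $L>0$, $\mu\ge0$ and $T\ge1$. There exist a convex $f$ with $L$-Lipschitz gradient, for which (1) has a unique solution $x^*$, and a point $x_0\ne x^*$ with the following property. Every admissible sequence starting at $x_0$, with $\tau_k,\beta_k\le T$, satisfies*

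$$\min_{0\le k\le N}F_k-F^*\ge\frac{L\|x_0-x^*\|^2}{4N^{7/4}(\ln N)^{27}} .$$

*If $\mu=0$, no upper bound on $\tau_k$ or $\beta_k$ is needed.*

*Proof* Take $\kappa:=N^{7/4}(\ln N)^{27}$. Since $27\cdot4/7>15$, we have $N\le\kappa^{4/7}/(\ln\kappa)^{15}$ for large $N$. Theorem 2 and strong convexity give, for every $k\le N$,

$$F_k-F^*>\frac12(F_0-F^*)\ge\frac L{4\kappa}\|x_0-x^*\|^2 .$$

This is the claimed bound. □

## 6 Conclusion

Under the line searches (L1)–(L3), the recurrence (2) with $\beta_k\ge0$ is polynomially slower in the worst case than accelerated methods. This holds for smooth convex minimization, and for problem (1) with bounded parameters. No nonnegative formula for $\beta_k$, restart test or scaling of the shrinkage direction removes the gap. An optimal method must change the recurrence, allow negative parameters, or use a different acceptance rule.

The result is asymptotic, and its constants are too large to predict behavior on test problems. It does not apply to quadratic $f$. We have not determined the best exponent of $\kappa$ for this family: under exact line search it lies between $4/7$ and the exponent $1$ of steepest descent. The proof also leaves open the cases of negative $\beta_k$, of the pure maximum rule, and of methods without a line search.
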